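# CONTINUOUS SELECTIONS OF SOLUTIONS TO TOTALLY PERTURBED MONOTONE AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Key words.** Monotone variational inequalities, total sensitivity, continuous selection, Hölder continuity, computational complexity

**AMS subject classifications.** 90C33, 90C31, 54C65, 68Q17

**Abstract.** We consider monotone affine variational inequalities in which all data, including both matrices, are integer polynomials in a parameter that ranges over a polytope. Han and Pang constructed continuous solution selections for fixed matrices and left the case of varying matrices open. We determine the complexity of this case, with the numbers of variables and parameters as part of the input. The nonexistence of a continuous selection, and likewise of a Lipschitz selection, is polynomial-time equivalent to the truth of sentences with real existential and two-valued universal quantifiers. Existence is therefore coNEXP-hard and decidable in exponential space. In particular, it has no polynomial-time test, a conclusion that needs no complexity conjecture. The lower bound already holds for unconstrained least-squares problems whose matrix and target vector are affine in the parameter. We also show that a problem of size $\ell$ with a continuous selection has a Hölder selection of exponent $2^{-2^{\mathrm{poly}(\ell)}}$. The double exponential cannot be avoided, even for symmetric positive semidefinite linear complementarity problems.

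## 1. Introduction.

When the followers in a hierarchical game have many equilibria, one would like to choose among them continuously in the leaders' decisions. With this motivation, Han and Pang [17] studied continuous selections of solutions of the affine variational inequality (AVI) defined by a mapping $x\mapsto q+Qx$ and a polyhedron $\{x\mid Ax\le b\}$. For fixed $A$ and a fixed positive semidefinite-plus matrix $Q$, they obtained a Lipschitz selection as $b$ varies and $q$ moves parallel to the range of $Q$. Their paper closes with the problem of total perturbation, in which $Q$ and $A$ vary as well. They anticipated that a varying singular $Q$ would be difficult to treat, and a varying $A$ more so.

This paper measures that difficulty exactly, for monotone problems with polynomial data on a polytope. There is a necessary and sufficient test for a continuous selection, but every such test takes exponential time in the worst case. The full difficulty is present when $Q$ varies and there are no constraints. Up to polynomial-time reductions, a varying $A$ adds nothing.

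The mechanism is as follows. A function $t\,w(s/t)$ is continuous on the triangle $|s|\le t\le1$ for every continuous $w$. An equation with a vanishing coefficient can recover $w(s/t)$ from this function. An unknown scaled by $t$ may thus respond to the direction $s/t$ from which the parameter approaches the origin, while an unscaled unknown may not. Nesting this device forces the unknowns to receive information in a prescribed order. A continuous selection then becomes a winning strategy in a game of many rounds.

## 2. A Review of the Literature.

Let $P(b,A)\triangleq\{x\in\mathbb R^n\mid Ax\le b\}$ with $A\in\mathbb R^{m\times n}$. A vector $x$ belongs to the solution set $\mathrm{SOL}(q,Q,P(b,A))$ of the AVI if and only if, for some $\lambda$,

$$q+Qx+A^\top\lambda=0,\qquad 0\le\lambda\perp b-Ax\ge0. \tag{2.1}$$

This set is closed and convex when $Q$ is positive semidefinite, whether or not $Q$ is symmetric [11, Section 2.3]. We write $\|\bullet\|$ for the maximum norm and $\mathbb B$ for its unit ball. Distances to sets and projections $\Pi$ are Euclidean.

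**Definition 2.1.** An *instance* consists of

- a nonempty polytope $\Theta\subset\mathbb R^d$, given by inequalities with integer coefficients;
- data $q(\theta),Q(\theta),b(\theta),A(\theta)$ whose entries are polynomials with integer coefficients, such that $Q(\theta)$ is positive semidefinite for all $\theta\in\Theta$.

Its *size* $\ell$ is the length of its description, with coefficients in binary and monomials written as products of variables. Its solution map is $S(\theta)\triangleq\mathrm{SOL}(q(\theta),Q(\theta),P(b(\theta),A(\theta)))$. A *selection* is a function $x:\Theta\to\mathbb R^n$ with $x(\theta)\in S(\theta)$ for all $\theta$. □

Semidefiniteness is assumed of the input; an algorithm need not verify it. Throughout, $\mathrm{poly}(\ell)$ denotes a quantity bounded by a universal polynomial in $\ell$, and

$$M_k\triangleq2^{2^k}.$$

Selections for convex quadratic programs with fixed matrices are treated in [24]. For general convex-valued maps in finite dimensions, Brown [6] showed that repeatedly discarding the points where lower semicontinuity fails reduces the selection problem, in finitely many steps, to Michael's theorem [20]. Aschenbrenner and Thamrongthanyalak [1] proved a version of Michael's theorem that yields semialgebraic selections. Fefferman and Kollár [12] gave procedures for deciding whether linear equations with polynomial coefficients have a continuous solution; see [13] for differentiable solutions. Decidability of our continuous selection problem follows from this body of work and Tarski's theorem.

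We know of no earlier determination of its complexity. Efficient algorithms for Lipschitz selections in the plane appear in [22]. The hardness results in [5, 19] concern other questions, namely optimization with a parametric constraint matrix and the Lipschitz constant of a unique solution.

We use four known results.

- **(F1)** [14] Let $\Gamma$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. Suppose its restriction to every set of at most $2^n$ points has a selection with Lipschitz constant $c$. Then $\Gamma$ has a selection with Lipschitz constant $\gamma_nc$, where $\gamma_n$ depends only on $n$.
- **(F2)** [9] A closed-valued semialgebraic map on a nonempty semialgebraic set $X$ is continuous, in the Painlevé–Kuratowski sense, outside a set of dimension less than $\dim X$.
- **(F3)** [2, Chapter 14] A first-order formula over the reals of length $\ell$, with integer coefficients, has a quantifier-free equivalent whose polynomials have degree and coefficient bit length at most $2^{2^{\mathrm{poly}(\ell)}}$. For prenex formulas with a bounded number of quantifier blocks, the bound is $2^{\mathrm{poly}(\ell)}$.
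- **(F4)** [3] If an integer polynomial of degree at most four in $\nu$ variables, with coefficients of bit length $\tau$, has a real zero, then it has one of norm at most $2^{\tau2^{O(\nu)}}$.

## 3. Our Contributions.

A *mixed formula* is built from polynomial equations and strict or weak inequalities with integer coefficients by means of

$$\wedge,\qquad\vee,\qquad\exists\,y\in\mathbb R,\qquad\forall\,\varepsilon\in\{-1,1\}.$$

Let MIX be the problem of deciding whether a mixed sentence is true. Alternation of this kind was studied by Cucker and Briquel [8]. For the instances of Definition 2.1, we obtain the following.

- **Exact complexity.** The nonexistence of a continuous selection and the nonexistence of a Lipschitz selection are each polynomial-time equivalent to MIX (Theorem 6.6). This is the main result. Both existence problems are consequently coNEXP-hard and in EXPSPACE. The lower bound, in which $n$ and $d$ grow, also applies to the problem of Fefferman and Kollár for linear systems.

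- **A finite test.** For any given exponent in $(0,1]$, the existence of a Hölder selection is decided by $n$ rounds of an explicit refinement of $S$. The Hölder constant is controlled up to a factor depending on $n$ (Theorem 4.1). This rests on (F1).

- **The order of Hölder continuity.** If a continuous selection exists, then one exists with Hölder exponent $2^{-2^{\mathrm{poly}(\ell)}}$ (Theorem 5.2). This is sharp up to the choice of the polynomial (Theorem 7.1). By contrast, a solution that is unique and continuous has exponent at least $2^{-\mathrm{poly}(\ell)}$.

## 4. A Finite Test for Hölder Selections.

Fix $\alpha\in(0,1]$ and $L\ge1$. Then $\omega(\theta,\theta')\triangleq L\|\theta-\theta'\|^\alpha$ is a metric on $\Theta$. Define

$$S_0(\theta)\triangleq S(\theta)\cap L\mathbb B,\qquad S_{j+1}(\theta)\triangleq\bigcap_{\theta'\in\Theta}\big[\,S_j(\theta')+\omega(\theta,\theta')\mathbb B\,\big].$$

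This is the balanced refinement studied by Shvartsman [21]. The sets are compact and convex, and they decrease with $j$. We say that the instance *passes the test* $T(\alpha,L)$ if $S_n(\theta)\neq\emptyset$ for all $\theta\in\Theta$.

**THEOREM 4.1.** (a) If a selection satisfies $\|x(\theta)\|\le L$ and $\|x(\theta)-x(\theta')\|\le\omega(\theta,\theta')$ on $\Theta$, then the instance passes $T(\alpha,L)$.

(b) If the instance passes $T(\alpha,L)$, then some selection satisfies $\|x(\theta)-x(\theta')\|\le C_n\,\omega(\theta,\theta')$ on $\Theta$, where $C_n$ depends only on $n$.

*Proof.* For (a), induction gives $x(\theta)\in S_j(\theta)$ for all $j$.

For (b), put $c_1\triangleq0$ and $c_\nu\triangleq\nu(2c_{\nu-1}+1)$. We claim that every $X\subseteq\Theta$ with $1\le|X|\le2^k$ contains a point $\theta_X$ with the following property: each $x\in S_k(\theta_X)$ is the value at $\theta_X$ of a selection of $S_0$ on $X$ with $\omega$-Lipschitz constant $c_{|X|}$.

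We use induction on $\nu=|X|$, the case $\nu=1$ being clear. Let $\nu\ge2$ and let $\delta$ be the $\omega$-diameter of $X$. The graph joining points of $X$ at distance less than $\delta/\nu$ is disconnected. Hence $X$ splits into nonempty sets $X_1$ and $X_2$, at distance at least $\delta/\nu$ from each other, with $|X_2|\le2^{k-1}$.

Apply the induction hypothesis to $(X_1,k)$ and $(X_2,k-1)$, and take $\theta_X\triangleq\theta_{X_1}$. Given $x\in S_k(\theta_X)$, there is $x'\in S_{k-1}(\theta_{X_2})$ with $\|x-x'\|\le\delta$. Extend $x$ over $X_1$ and $x'$ over $X_2$. Values on different parts differ by at most $(2c_{\nu-1}+1)\delta$, which proves the claim.

Taking $k=n$ verifies the hypothesis of (F1) for $S_0$. □

The test has a dual form. Let $h_j(\theta,a)\triangleq\sup\{a^\top x\mid x\in S_j(\theta)\}$, with $\sup\emptyset=-\infty$. The test fails exactly when $h_n(\theta,0)<0$ for some $\theta$.

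**PROPOSITION 4.2.** For all $j$, $\theta$, and $a$,

$$h_{j+1}(\theta,a)=\inf\Big\{\sum_{i=0}^n\big[h_j(\theta^i,a^i)+\omega(\theta,\theta^i)\|a^i\|_1\big]\ \Big|\ \theta^i\in\Theta,\ \sum_{i=0}^na^i=a\Big\}. \tag{4.1}$$

*Proof.* The $i$th summand is the support function of $C_i\triangleq S_j(\theta^i)+\omega(\theta,\theta^i)\mathbb B$ at $a^i$. Since $C_i\supseteq S_{j+1}(\theta)$, the left side is at most the right side.

Conversely, let $\beta>h_{j+1}(\theta,a)$. Helly's theorem for compact convex sets yields $\theta^0,\dots,\theta^n$ such that $C\triangleq\bigcap_iC_i$ does not meet $\{x\mid a^\top x\ge\beta\}$. If some $C_i$ is empty, the right side of (4.1) is $-\infty$.

Otherwise, let $g$ be the infimal convolution of the support functions of the $C_i$. It is convex and nowhere $+\infty$, so it is either identically $-\infty$ or finite and continuous. Its conjugate is the indicator function of $C$. In both cases $g$ is therefore the support function of the compact set $C$, and $g(a)<\beta$. □

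## 5. From Continuous to Hölder Selections.

To use the test we need a priori values of $\alpha$ and $L$. We obtain them by following the construction in [1] while keeping track of the length of its definitions. The next lemma is a form of a classical abbreviation device [15, 16].

**LEMMA 5.1.** Let sets $X_1,\dots,X_k$ be defined by first-order formulas over the reals of total length $\ell$, where the formula for $X_j$ may contain atoms "$a\in X_i$" with $i<j$. Then $X_k$ has a definition of length $\mathrm{poly}(\ell)$ without such atoms.

*Proof.* After padding, all the sets lie in one space. Let $\Phi_j(i,a,c)$ state that $i\in\{1,\dots,j\}$ and that $c\in\{0,1\}$ is the truth value of $a\in X_i$. In the definitions of $X_j$ and of its complement, push negations to the atoms. Replace $a\in X_i$ by $\Phi_{j-1}(i,a,1)$ and $a\notin X_i$ by $\Phi_{j-1}(i,a,0)$.

This expresses $\Phi_j$ by a prenex formula whose matrix $\Psi$ is built with $\wedge$ and $\vee$ from polynomial conditions and atoms $\Phi_{j-1}(y^1),\dots,\Phi_{j-1}(y^r)$. Let $\Psi'$ result from replacing the $\nu$th of these atoms by $c_\nu=1$. Then $\Psi$ is equivalent to

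$$\exists c_1,\dots,c_r\ \forall y\ \Big[\Psi'\wedge\Big(\Phi_{j-1}(y)\vee\bigwedge_\nu(c_\nu\ne1\vee y\ne y^\nu)\Big)\Big].$$

Here $\Phi_{j-1}$ occurs only once, so each stage adds $\mathrm{poly}(\ell)$ symbols. □

**THEOREM 5.2.** There is a polynomial $k(\ell)$ such that every instance of size $\ell$ with a continuous selection has a semialgebraic selection that is Hölder continuous with exponent $1/M_{k(\ell)}$.

*Proof.* **Step 1 (Lower semicontinuity):** Put $G_0\triangleq S$ and

$$G_{j+1}(\theta)\triangleq\{x\in G_j(\theta)\mid \mathrm{dist}(x,G_j(\theta'))\to0\text{ as }\theta'\to\theta\text{ in }\Theta\}.$$

These sets are closed and convex. They are nonempty because they contain the value of every continuous selection. Let $\Theta_0\triangleq\Theta$, and let $\Theta_{j+1}$ be the closure of the set of discontinuity points of $G_j|_{\Theta_j}$. By (F2), $\Theta_{d+1}=\emptyset$.

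We claim that $G_j$ is lower semicontinuous, relative to $\Theta$, at every point outside $\Theta_{j+1}$. This is clear for $j=0$. If it holds for $j-1$, then $G_j=G_{j-1}$ on the relatively open set $\Theta\setminus\Theta_j$, so $G_j$ is lower semicontinuous there. Now let $\theta\in\Theta_j\setminus\Theta_{j+1}$ and $x\in G_j(\theta)$. As $\theta'\to\theta$ within $\Theta_j$, we have $\mathrm{dist}(x,G_j(\theta'))\to0$ by continuity of the restriction. As $\theta'\to\theta$ outside $\Theta_j$, the same holds by the definition of $G_j(\theta)$. This proves the claim.

Thus $G\triangleq G_d$ is lower semicontinuous on $\Theta$ and equals $G_j$ outside $\Theta_{j+1}$.

**Step 2 (A selection):** For $j=d,\dots,0$ we construct a continuous selection $x^j$ of $G$ on $\Theta_j$. If $\Theta_{j+1}=\emptyset$, put $\widetilde x\triangleq0$. Otherwise, extend $x^{j+1}$ continuously to $\Theta$ by Hausdorff's formula

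$$\widetilde x_i(\theta)\triangleq\min_{\theta'\in\Theta_{j+1}}\Big[x_i^{j+1}(\theta')+\frac{\|\theta-\theta'\|_2}{\mathrm{dist}(\theta,\Theta_{j+1})}-1\Big],\qquad\theta\notin\Theta_{j+1}.$$

Set $x^j(\theta)\triangleq\Pi_{G(\theta)}(\widetilde x(\theta))$ on $\Theta_j$. This function is continuous at points outside $\Theta_{j+1}$, because $G|_{\Theta_j}$ is continuous there. At points of $\Theta_{j+1}$ it is continuous because lower semicontinuity gives $\mathrm{dist}(\widetilde x(\theta),G(\theta))\to0$. Let $x\triangleq x^0$.

**Step 3 (The exponent):** Define

$$\mu(r)\triangleq\max\{\|x(\theta)-x(\theta')\|\mid\theta,\theta'\in\Theta,\ \|\theta-\theta'\|\le r\}.$$

Starting from (2.1), we have defined the graph of $\mu$ in $O(d)$ stages, each of length $\mathrm{poly}(\ell)$. By Lemma 5.1 and (F3), it has a quantifier-free description with degrees at most $M_k$, where $k=\mathrm{poly}(\ell)$.

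The graph has empty interior. Hence some nonzero polynomial $g$ in this description satisfies $g(r,\mu(r))=0$ for all small $r>0$. After dividing $g$ by a power of $r$, we may assume $g(0,\bullet)\not\equiv0$. Since $\mu(r)\to0$ as $r\downarrow0$,

$$\mu(r)^{M_k}=O\big(|g(0,\mu(r))|\big)=O\big(|g(0,\mu(r))-g(r,\mu(r))|\big)=O(r).$$

As $\mu$ is bounded, the theorem follows. □

**COROLLARY 5.3.** There is a polynomial $k'(\ell)$ such that, with $L\triangleq2^{M_{k'(\ell)}}$, an instance of size $\ell$ has

- a Lipschitz selection if and only if it passes $T(1,L)$;
- a continuous selection if and only if it passes $T(1/M_{k(\ell)},L)$.

*Proof.* Let $\alpha$ be the relevant exponent. By Theorems 4.1 and 5.2, the selection exists if and only if the set $\mathcal L$ of those $L\ge1$ for which $T(\alpha,L)$ is passed is nonempty. This set is closed upward.

The map $u\mapsto u^{M_{j+1}}$ is the composition of $u\mapsto u^{M_j}$ with itself. Lemma 5.1 therefore gives definitions of length $\mathrm{poly}(\ell)$ for $\omega$, for $S_n$, and for $\mathcal L$. By (F3) and Cauchy's bound on the roots of a polynomial, a nonempty $\mathcal L$ satisfies $\inf\mathcal L<2^{M_{k'}}$ with $k'=\mathrm{poly}(\ell)$. □

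## 6. The Exact Complexity of the Selection Problem.

### 6.1. Mixed sentences.

A *box formula* is a mixed formula of the form

$$\mathsf Q_1z_1\in Z_1\ \cdots\ \mathsf Q_Nz_N\in Z_N:\quad p(z)=0, \tag{6.1}$$

where $p$ is a nonnegative integer polynomial that may also contain free variables. For $j$ in an index set $J$, we have $\mathsf Q_j=\forall$ and $Z_j=\{-1,1\}$. For $j\notin J$, we have $\mathsf Q_j=\exists$ and $Z_j=[-1,1]$. A conjunction of box formulas becomes a box formula when we concatenate the prefixes and add the polynomials. Rational constants are removed by clearing denominators.

The next two results use standard ideas: the halving of a computation, as in [10, 16], and the storage of a stack in a real number, as in [23].

**LEMMA 6.1.** Let $I$ be $[-1,1]$ or $\mathbb R$, and let $r(u,v)$ be a fixed nonnegative integer polynomial on $\mathbb R^c\times\mathbb R^c$. In time $\mathrm{poly}(k)$ one can construct a mixed formula $R_k(u,v)$ that holds for $u,v\in I^c$ exactly when there is a chain $u=u^0,\dots,u^{2^k}=v$ in $I^c$ with $r(u^{i-1},u^i)=0$ for all $i$. If $I=[-1,1]$, it can be taken to be a box formula. In particular, $r=(v-u^2)^2$ gives the relation $v=u^{M_k}$.

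*Proof.* Let $R_0$ be $r=0$, and let $R_{j+1}(u,v)$ be

$$\exists w\in I^c\ \forall\varepsilon\in\{-1,1\}\ \exists u',v'\in I^c:\quad 2(u',v')=(1+\varepsilon)(u,w)+(1-\varepsilon)(w,v)\ \wedge\ R_j(u',v').$$

The displayed equations can be written as one sum of squares. □

**PROPOSITION 6.2.** (a) A mixed sentence can be converted in polynomial time into an equivalent box sentence.

(b) MIX is NEXP-hard and belongs to EXPSPACE.

*Proof.* (a) Put a sentence of length $\ell$ in prenex form, and add real existential variables at the end of its prefix as follows. Write $f\ge0$ as $f=y^2$ and $f>0$ as $fy^2=1$. Express conjunctions by sums of squares and disjunctions by products, and name every intermediate term by a new variable. The matrix becomes a system of quadratic equations. Summing squares gives one equation $p(y,\varepsilon)=0$ in $N=\mathrm{poly}(\ell)$ variables, with $p\ge0$ and $\deg p\le4$.

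Introduce one copy of each real variable for each assignment of the universal variables preceding it. Let $y^\varepsilon$ list the copies consistent with $\varepsilon$. The sentence is true exactly when

$$\sum_\varepsilon p(y^\varepsilon,\varepsilon)=0 \tag{6.2}$$

has a real solution. This equation has at most $N2^N$ variables and coefficients of bit length $\mathrm{poly}(\ell)$. By (F4), we may restrict every real variable to $|y_i|\le2^{M_k}$, with $k=\mathrm{poly}(\ell)$.

Define $\delta=(1/2)^{M_k}$ by Lemma 6.1 at the start of the prefix. Replacing $p(y,\varepsilon)$ by the polynomial $\delta^4p(z/\delta,\varepsilon)$, with $z_i\in[-1,1]$, now gives a box sentence.

(b) Equation (6.2) has exponential length, and its solvability can be decided in space polynomial in that length [7]. Hence MIX belongs to EXPSPACE.

A language in NEXP is accepted by a fixed nondeterministic two-stack machine within $2^k$ steps, where $k$ is polynomial in the input length. We may assume that each instruction pushes or pops one symbol, except that the accepting state idles. Let the symbols be $0,\dots,g-1$, with infinitely many blanks $0$ at the bottom of each stack.

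Encode a stack $a_1a_2\cdots$ by $y=\sum_i2a_i(2g)^{-i}\in[0,1)$. Pushing $a$ is the equation $2gy'=2a+y$. Popping $a$ is the equation $2gy=2a+y'$, which has a solution $y'\in[-1,1]$ only if $a=a_1$. Encode the states by distinct rationals in $[0,1]$.

Each instruction is then a system of affine equations between two points of $[-1,1]^3$. Let $r$ be the product, over the instructions, of the corresponding sums of squares. Lemma 6.1 expresses acceptance by a sentence of polynomial length. □

### 6.2. From selections to sentences.

**PROPOSITION 6.3.** From an instance one can construct, in polynomial time, a mixed sentence that is true exactly when the instance has no continuous selection. The same holds for Lipschitz selections.

*Proof.* Take $\alpha$ and $L$ from Corollary 5.3. By Lemma 6.1 with $I=\mathbb R$, the number $L$ and the graph of $\omega$ have mixed definitions of length $\mathrm{poly}(\ell)$. We construct mixed formulas for the relations $h_j(\theta,a)<\beta$.

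Since $S_0(\theta)$ is compact, $h_0(\theta,a)<\beta$ means that, for every $\varepsilon\in\{-1,1\}^m$, the following linear system in $(x,\lambda)$ is infeasible:

$$\begin{gathered}q+Qx+A^\top\lambda=0,\qquad\lambda\ge0,\qquad Ax\le b,\qquad\|x\|\le L,\qquad a^\top x\ge\beta,\\(1+\varepsilon_i)\lambda_i+(1-\varepsilon_i)(b-Ax)_i=0,\qquad i=1,\dots,m.\end{gathered}$$

Farkas' lemma expresses infeasibility by the existence of multipliers. This gives a mixed formula for $j=0$.

By (4.1), $h_{j+1}(\theta,a)<\beta$ holds exactly when there are triples $(\theta^i,a^i,\beta_i)$, $i=0,\dots,n$, with $\theta^i\in\Theta$ and

$$\sum_ia^i=a,\qquad\sum_i\big[\beta_i+\omega(\theta,\theta^i)\|a^i\|_1\big]\le\beta,\qquad h_j(\theta^i,a^i)<\beta_i\ \text{ for all }i.$$

The last condition needs only one copy of the formula for $h_j$. Indeed, $\lceil\log_2(n+1)\rceil$ universal variables choose $i$, and new existential variables are set equal to the $i$th triple. Each stage therefore adds $\mathrm{poly}(\ell)$ symbols. The required sentence is $\exists\theta\in\Theta:h_n(\theta,0)<0$. □

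### 6.3. From sentences to selections.

Fix a box sentence (6.1). By adding an unused variable, we may assume $J\ne\emptyset$. Put $Z\triangleq\prod_jZ_j$ and $V_N\triangleq p$, and define

$$V_{j-1}(z_1,\dots,z_{j-1})\triangleq\begin{cases}\max_{z_j\in Z_j}V_j(z_1,\dots,z_j),&j\in J,\\ \min_{z_j\in Z_j}V_j(z_1,\dots,z_j),&j\notin J.\end{cases}$$

These functions are nonnegative and Lipschitz continuous. The sentence is true exactly when $V_0=0$.

The parameter set will be $\Delta^N$, where $\Delta\triangleq\{(s,t)\mid|s|\le t\le1\}$. For $\theta=(s_j,t_j)_{j=1}^N$, we write

$$z_j=s_j/t_j\ \text{ when }t_j>0,\qquad\pi_j\triangleq t_1\cdots t_j,\qquad\pi_0\triangleq1,\qquad\pi\triangleq\pi_N.$$

**Step 1 (A true sentence):** Limits along different directions can force the value of a continuous solution of a linear equation; see [18] for an example. We iterate this effect.

**LEMMA 6.4.** Let $c$ and $x_j$, $j\in J$, be continuous functions on $\Delta^N$. Suppose that $c+\sum_{j\in J}z_jx_j/\pi_{j-1}=0$ whenever $\pi>0$, $z\in Z$, and $p(z)=0$. If $V_0=0$, then $c(0)=0$.

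*Proof.* Let $\Omega_k$ be the set of $\theta\in\Delta^N$ with $\pi_k>0$, $t_{k+1}=\dots=t_N=0$, $z_j\in Z_j$ for $j\le k$, and $V_k(z_1,\dots,z_k)=0$. We show by downward induction that

$$H_k\triangleq c+\sum_{j\in J,\ j\le k}z_jx_j/\pi_{j-1}$$

vanishes on $\Omega_k$. For $k=N$ this is the hypothesis.

Let $\theta\in\Omega_{k-1}$, and let $\zeta\in Z_k$ satisfy $V_k(z_1,\dots,z_{k-1},\zeta)=0$. Replacing the $k$th pair of $\theta$ by $(\zeta t,t)$, with $0<t\le1$, gives a point of $\Omega_k$. Now let $t\downarrow0$.

If $k\notin J$, such a $\zeta$ exists, and the limit gives $H_{k-1}(\theta)=0$. If $k\in J$, both $\zeta=1$ and $\zeta=-1$ qualify, and the limits give

$$H_{k-1}(\theta)\pm x_k(\theta)/\pi_{k-1}=0.$$

Again $H_{k-1}(\theta)=0$. Finally, $\Omega_0=\{0\}$ and $H_0=c$. □

**Step 2 (A false sentence):** The identity in the next lemma is a real-variable analog of the Nullstellensatz refutations of quantified Boolean formulas in [4].

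**LEMMA 6.5.** If $V_0>0$, there are Lipschitz functions $f_0$, $f_j$, and $w_j$, $j\in J$, on $[-1,1]^N$ such that $w_j$ depends only on $z_1,\dots,z_{j-1}$, $|w_j|\le2^N$, and

$$1+\sum_{j\in J}z_jw_j=p\,f_0+\sum_{j\in J}(1-z_j^2)f_j. \tag{6.3}$$

*Proof.* We first work on $Z$. Let $\kappa\triangleq V_0/(2N)$, and for $j\in J$ put

$$\sigma_j\triangleq\Pi_{[-1,1]}\Big(\frac{V_j(z_1,\dots,z_{j-1},1)-V_j(z_1,\dots,z_{j-1},-1)}{\kappa}\Big),\qquad w_j\triangleq\sigma_j\prod_{i\in J,\ i<j}(1+z_i\sigma_i). \tag{6.4}$$

By telescoping,

$$1+\sum_{j\in J}z_jw_j=\psi,\qquad\text{where }\psi\triangleq\prod_{j\in J}(1+z_j\sigma_j).$$

Suppose $\psi(z)\ne0$. For $j\in J$ we have $z_j\sigma_j>-1$, and hence $V_j\ge V_{j-1}-\kappa$ at $z$. For $j\notin J$ we have $V_j\ge V_{j-1}$. It follows that $p(z)\ge V_0/2$. Therefore $\psi=pf_0$ on $Z$, where $f_0\triangleq\psi/\max\{p,V_0/2\}$ is Lipschitz continuous.

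Extend $w_j$ and $f_0$ to $[-1,1]^N$ so that they are affine in each $z_i$, $i\in J$. This preserves the bound on $w_j$ and the variables on which it depends. The function $1+\sum_jz_jw_j-pf_0$ is now a polynomial in $(z_i)_{i\in J}$ whose coefficients are Lipschitz functions of the other variables. Divide it successively by the polynomials $1-z_j^2$, $j\in J$. The remainder is affine in each of these variables and vanishes on $Z$, so it is zero. The quotients are the $f_j$. □

**Final step (The linear system):** Let $D\triangleq\max\{2,\deg p\}$. Consider the following equation in the unknowns $y_0$ and $x_j,y_j$, $j\in J$:

$$\pi^D\Big[\pi+\sum_{j\in J}s_jt_{j+1}\cdots t_N\,x_j\Big]=\pi^Dp(z)\,y_0+\sum_{j\in J}\pi^D(1-z_j^2)\,y_j. \tag{6.5}$$

After cancellation of denominators, its coefficients are polynomials in $\theta$ of polynomial total length. It has three properties.

- It is solvable for every $\theta$. If $\pi=0$, the zero vector solves it. If $\pi>0$, the coefficients of $x_j$ and $y_j$ do not both vanish.
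- If the sentence is true, it has no continuous solution. Otherwise, division by $\pi^{D+1}$ gives the hypothesis of Lemma 6.4 with $c\equiv1$, a contradiction.
- If the sentence is false, it has a Lipschitz solution. Take $x_j=\pi_{j-1}w_j(z)$ and $y_i=\pi f_i(z)$, each extended by zero where its first factor vanishes. These functions are continuous on $\Delta^N$. In its interior they are locally Lipschitz with uniformly bounded partial derivatives, so they are Lipschitz on $\Delta^N$. They solve (6.5) by (6.3) and continuity.

Each term of (6.5) is an integer multiple of $\theta_{i_1}\cdots\theta_{i_r}X$, where $X$ is an unknown or the constant 1. Introduce new unknowns and equations

$$X_1=\theta_{i_1}X,\qquad X_2=\theta_{i_2}X_1,\qquad\dots,\qquad X_r=\theta_{i_r}X_{r-1}, \tag{6.6}$$

and substitute $X_r$ for the product. Collecting all unknowns in one vector $x$ gives a system

$$E(\theta)\,x=e(\theta) \tag{6.7}$$

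of polynomial size, with $E$ and $e$ affine in $\theta$. The new unknowns are polynomial functions of $\theta$ and the old unknowns. Hence (6.7) has the same three properties.

**THEOREM 6.6.** For the instances of Definition 2.1, the following problems are equivalent under polynomial-time many-one reductions:

(A) deciding that there is no continuous selection;

(B) deciding that there is no Lipschitz selection;

(C) MIX.

The reduction from MIX produces instances that are solvable for every $\theta$ and have either a Lipschitz selection or no continuous selection. They can be taken in any one of these forms:

1. there are no constraints, $Q=E^\top E$, and $q=-E^\top e$, with $E$ and $e$ affine in $\theta$;
2. the feasible set is a fixed subspace, and $Q(\theta)$ is symmetric and has constant rank;
3. there are no constraints, $q$ and $Q$ are affine in $\theta$, and $Q(\theta)$ is skew-symmetric;
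4. $q=0$ and $Q=0$, while $b$ and $A$ are affine in $\theta$.

*Proof.* Proposition 6.3 reduces (A) and (B) to (C). For the converse, apply Proposition 6.2(a) and construct (6.7), which is consistent for every $\theta$. Its solution set is that of form 1. It is also that of form 4 when the equations are written as pairs of inequalities.

For form 2, use the optimality conditions for minimizing $\|Ex+r-e\|_2^2$ over $(x,r)$ subject to $r=0$; the matrix $[\,E\ \ I\,]$ has full row rank. For form 3, take

$$Q=\begin{bmatrix}0&-E^\top\\E&0\end{bmatrix},\qquad q=\begin{pmatrix}0\\-e\end{pmatrix}.$$

The solution set is then $\{x\mid Ex=e\}\times\ker E^\top$, and its second component can be selected to be zero. □

**COROLLARY 6.7.** The existence of a continuous selection and the existence of a Lipschitz selection are coNEXP-hard and decidable in exponential space. For some $c>0$, every deterministic algorithm for either problem takes more than $2^{\ell^c}$ steps on infinitely many instances. Neither problem belongs to NP or to coNP.

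*Proof.* The first statement follows from Theorem 6.6 and Proposition 6.2(b). The second follows from the deterministic time hierarchy theorem. Membership in coNP would give $\mathrm{NEXP}\subseteq\mathrm{NP}$. Membership in NP would give $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}$. Both contradict the nondeterministic time hierarchy theorem. □

**Remarks.** Form 2 shows that a constant rank assumption on $Q$ does not make the problem easier.

The lower bound also holds in the setting of [12], where the parameter ranges over a whole Euclidean space. Substitute $(s_j,t_j)=(a_j^2-b_j^2,\,a_j^2+b_j^2)$ in (6.7). This map sends the plane onto the cone $|s_j|\le t_j$, on which our solution formulas remain valid and continuous. It also restricts to a homeomorphism from the nonnegative quadrant onto that cone. Hence it is coNEXP-hard to decide whether a linear system with quadratic coefficients has a continuous solution on $\mathbb R^d$. □

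## 7. The Cost of Solution Nonuniqueness.

Suppose that $S$ is single-valued and continuous. By (2.1), its modulus of continuity has a definition with a bounded number of quantifier blocks. Step 3 of the proof of Theorem 5.2 and the second part of (F3) then give a Hölder exponent of at least $2^{-\mathrm{poly}(\ell)}$. Without uniqueness, even the best selection can be much less regular.

**THEOREM 7.1.** For every $k\ge1$ there is an instance of size $\mathrm{poly}(k)$ that has a continuous selection but no Hölder selection with exponent greater than $2^{-2^k}$. Its feasible set is the nonnegative orthant, and $Q=E^\top E$ and $q=-E^\top e$, with $E$ and $e$ affine in the parameter.

*Proof.* **Step 1 (The system):** Let $M\triangleq M_k$. Take the box formula for $v=u^M$ from Lemma 6.1, with polynomial $p(u,v,z)$, and use the notation of Subsection 6.3. The functions $V_j$ now also depend continuously on $(u,v)$, and $V_0(u,v)=0$ exactly when $v=u^M$.

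The parameter is $(u,v,\eta,\theta)\in[0,1]\times[-1,1]^2\times\Delta^N$. Define

$$\rho\triangleq\pi^D\Big[p(u,v,z)+\sum_{j\in J}(1-z_j^2)\Big],\qquad\Lambda\triangleq\pi\,(x_0-u)+\sum_{j\in J}s_jt_{j+1}\cdots t_N\,x_j.$$

Here $\rho$ is a polynomial that is nonnegative on the parameter set. Consider the following linear system in $x_0$, $(x_j)_{j\in J}$, and $\xi\in\mathbb R^4$:

$$\begin{gathered}x_0\ge0,\qquad v\,x_0\ge0,\qquad\xi\ge0,\qquad\Lambda=\xi_1-\xi_2+\xi_3-\xi_4,\\ \eta\,(\xi_1+\xi_2)\le0,\qquad(\eta+\rho)(\xi_3+\xi_4)\ge0.\end{gathered} \tag{7.1}$$

**Step 2 (A continuous solution):** Put $x_0\triangleq\max\{v,0\}^{1/M}$ and $c\triangleq x_0-u$. Then $c=0$ wherever $V_0=0$. Where $V_0>0$, the functions $w_j$ obtained from (6.4) are jointly continuous in $(u,v,z)$ and bounded by $2^N$. Hence $x_j\triangleq\pi_{j-1}\,c\,w_j$, extended by zero where $\pi_{j-1}V_0=0$, is continuous.

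With these choices, $\Lambda=\pi c\,(1+\sum_jz_jw_j)$ where $\pi V_0>0$, and $\Lambda=0$ elsewhere. By (6.3), $\Lambda$ vanishes wherever $\rho$ does.

Let $\tau\triangleq\Pi_{[0,1]}(-\eta/\rho)$ if $\rho>0$, and $\tau\triangleq0$ otherwise. Then $\tau\Lambda$ and $(1-\tau)\Lambda$ are continuous. The first vanishes when $\eta>0$, and the second vanishes when $\eta+\rho<0$. Take $\xi_1,\xi_2$ to be the positive and negative parts of the first, and $\xi_3,\xi_4$ those of the second. This solves (7.1).

**Step 3 (All continuous solutions):** Consider any continuous solution, and fix $(u,v,\theta)$ with $\rho=0$. Letting $\eta\downarrow0$ gives $\xi_1=\xi_2=0$ at $\eta=0$. Letting $\eta\uparrow0$ gives $\xi_3=\xi_4=0$ there. Thus $\Lambda=0$ whenever $\eta=\rho=0$.

Apply Lemma 6.4 with $\eta=0$, $v=u^M$, and $c=x_0-u$. It yields

$$x_0(u,u^M,0,0)=u,\qquad0\le u\le1.$$

On the other hand, $x_0=0$ for $v<0$, so $x_0(u,0,0,0)=0$ by continuity. Parameters at distance $u^M$ thus have values of $x_0$ that differ by $u$. This excludes every Hölder exponent greater than $1/M$.

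**Step 4 (The complementarity form):** Add slack variables to (7.1), apply (6.6), and split each free unknown into two nonnegative ones. The result is a system $Ex=e$, $x\ge0$, of size $\mathrm{poly}(k)$ with affine data, in which $x_0$ is still a coordinate. By Step 2 it has a continuous solution, and in particular it is consistent for every parameter. Its solution set is therefore $\mathrm{SOL}(-E^\top e,E^\top E,\mathbb R^n_+)$. □

## 8. Conclusion.

For monotone AVIs with polynomial data on a polytope, we have given a finite test for continuous and Lipschitz selections and identified the complexity of both existence questions. We have also shown that the worst-case Hölder exponent of the best selection is doubly exponentially small. The lower bounds need a varying $Q$ but not a varying $A$.

Three matters are not settled here. We have not located MIX more precisely between NEXP and EXPSPACE. Our lower bounds let the numbers of variables and parameters grow, and they do not address fixed dimensions. Finally, they do not cover a fixed $A$ together with a matrix $Q(\theta)$ that is both symmetric and affine in $\theta$, although the upper bounds apply to that case.
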